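# Efficient Inference for Mixed-Frequency Forecasts with Weak Factors: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-MIDAS regressions predict a low-frequency variable from the latent factors of a large high-frequency panel. When the factors are too weak for principal components, the available central limit theorem for the forecast needs as many targets as factors and treats the lag weights as known. We construct a forecast of a single target that is asymptotically normal, with a consistent standard error, for any fixed and unknown number of factors and with estimated weights. The only strength requirement is that some $N_0$ of the $N$ predictors have a loading Gram matrix whose smallest eigenvalue $\lambda$ dominates $1+N_0\log(eN/N_0)/T$. The errors may be serially and cross-sectionally correlated. When they are uncorrelated, the interval is asymptotically no longer than that of an oracle who uses those predictors and knows their loadings. In a Gaussian benchmark with $\lambda=O(T)$, the requirement is also necessary for oracle efficiency, and for sparse loadings we find the exact loss when it fails.

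*J.E.L. Codes:* C38, C53, C55.

## 1 Introduction

A mixed-data sampling (MIDAS) regression links a low-frequency outcome to high-frequency regressors through a parametric lag profile (Ghysels et al., 2007). With many regressors, it is common to replace them by estimated factors (Marcellino and Schumacher, 2010). Inference is well understood when the factors are pervasive. Bai and Ng (2006) give confidence intervals for the conditional mean at a single frequency, and Koh (2023) treats the coefficients of a factor-MIDAS regression.

Weak factors are harder. Let $N$ be the number of predictors, $T$ the sample size, and $\lambda$ the smallest eigenvalue of the loading Gram matrix. Principal component analysis (PCA) is consistent when $\lambda\to\infty$ and $N/(T\lambda)\to0$ (Bai and Ng, 2023), and Boot and Keijsers (2025) give forecast error bounds in this range. Distribution theory has needed more. Jiang et al. (2025) treat the regression coefficients when $\lambda\asymp N^a$ with $a>1/2$ and $N/(\lambda\sqrt T)\to0$. Fan et al. (2024) obtain normal factor estimates, under serially independent errors, when $\sqrt\lambda$ exceeds $\max(N/T,1)$ by a logarithmic factor.

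When only $N_0\ll N$ predictors are informative, one can use the target to screen or rescale them (Huang et al., 2022; Giglio et al., 2023; Hou et al., 2026). Hounyo and Li (2026), henceforth HL, bring both devices to mixed frequencies. Their procedure, SsPCA-MIDAS, keeps $qN$ predictors at each step, and their theory culminates in a central limit theorem (CLT) for the forecast, their Theorem 4.

That theorem has four limitations. Like its counterpart in Giglio et al. (2023), it assumes $\lambda_{\min}(\alpha'\alpha)\gtrsim1$ for the target's factor coefficients $\alpha$, which with one target allows only one factor. It treats the MIDAS weights as known. It needs pervasiveness within the informative subset, several gap conditions, and $\sqrt T\ll qN\ll N_0$; HL leave the case $qN\asymp\sqrt T$ open. Finally, its variance contains a term of order $1/(qN)$, although the informative predictors could deliver $1/N_0$.

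Our main result, Theorem 2, removes all four limitations by means of a different estimator. Its strength condition is that, on some unknown subset of $N_0$ predictors,
$$
\frac{\lambda}{1+N_0\log(eN/N_0)/T}\to\infty. \tag{1}
$$
This contains both the condition of HL and the consistency condition for PCA. It also covers designs that satisfy neither.

We then show that the result is sharp. In a Gaussian benchmark, no forecast is more accurate, even if it uses the true loadings. When $\lambda\to\infty$ and $\lambda=O(T)$, so that factor estimation matters to first order, this accuracy is uniformly attainable if and only if (1) holds (Theorem 3). For sparse loadings we obtain the exact minimax variance when (1) fails (Theorem 4).

Several ingredients come from earlier work. Fan and Liao (2022) estimate factors with weights learned on an earlier subsample and derive forecast rates. Choi (2012) studies the gain from generalized least squares (GLS) weighting with strong factors. The complexity $N_0\log(eN/N_0)$ is that of sparse PCA (Cai et al., 2013; Vu and Lei, 2013). Our selection rule adapts the exchange algorithm for D-optimal designs (Fedorov, 1972), and our standard error uses the thresholding of Bickel and Levina (2008). The lower bounds combine local priors in the manner of Hájek (1972) with the sparse prior of Donoho et al. (1992). The upper bound in Theorem 4 uses a row-penalized reduced-rank fit, as in Bunea et al. (2012).

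Section 2 sets out the model and the procedure, Section 3 states the theory, and Section 4 concludes. Appendix A proves the main results from the lemmas in Appendix B.

## 2 Methodology

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$. For a matrix $Z$, $Z_{[I]}$ keeps the rows in $I$, and $Z_i$ is row $i$ written as a column. The $k$th largest singular value and eigenvalue are $\sigma_k(Z)$ and $\lambda_k(Z)$. The operator and Frobenius norms are $\|Z\|$ and $\|Z\|_F$. The projection on the column space is $\mathbb P_Z$, and $\mathbb M_Z=\mathbb I-\mathbb P_Z$. The positive semidefinite order is $\preceq$. We set $\Pi(x)=P(|\mathcal N(0,1)|\le x)$ and $p(k)=k\log(eN/k)$.

Limits are taken as $T\to\infty$. The dimension $N$ and all parameters may depend on $T$, except for $K,m,J,h$ and the dimension of $w_t$ below. The constant $C$ may change between occurrences.

### 2.2 Model Setup

There are $T$ low-frequency periods and $n=mT$ high-frequency dates. The predictors and the scalar target satisfy
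$$
x_s=\beta f_s+e_s,\qquad s=1,\dots,n, \tag{2}
$$
$$
y_{t+h}=\sum_{j=0}^Ja_j'f_{mt-j}+\alpha_w'w_t+\varepsilon_{t+h}=\delta'z_t+\varepsilon_{t+h}. \tag{3}
$$
Here $f_s\in\mathbb R^K$ is latent, $w_t$ is observed, $z_t=(f_{mt}',\dots,f_{mt-J}',w_t')'$, and $\delta=(a_0',\dots,a_J',\alpha_w')'\in\mathbb R^d$. From data through period $T$, we want an interval for the conditional mean $\mu_T=\delta'z_T$.

In HL, entry $k$ of $a_j$ is $\alpha_kb_j(\theta_k)$, for a lag profile such as the exponential Almon weights $b_j(\theta)\propto\exp(\theta_1j+\theta_2j^2)$. Factors are identified only up to an invertible transformation, which need not preserve this form. We therefore estimate $\delta$ over a *specification* $\mathcal M\subset\mathbb R^d$. This is a closed set that leaves $\alpha_w$ free and is invariant under $(a_0,\dots,a_J)\mapsto(Ha_0,\dots,Ha_J)$ for every invertible $H$.

One example is $\mathcal M=\mathbb R^d$, the unrestricted MIDAS of Foroni et al. (2015). Another is the closure $\mathcal M_r$ of the set where
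$$
a_j=\sum_{l=1}^rb_j(\theta_l)\alpha_{(l)},\qquad\alpha_{(l)}\in\mathbb R^K,\quad\theta_l\in\Theta, \tag{4}
$$
with $\Theta$ compact. Both $\mathbb R^d$ and $\mathcal M_K$ contain the model of HL, and $\mathcal M_1$ equals it when $K=1$.

A point is *regular* if $\mathcal M$ is a $C^1$ submanifold near it. All points of $\mathbb R^d$ are regular. With Almon weights and $J\ge2$, so are the points of $\mathcal M_1$ with $\alpha_{(1)}\ne0$ and interior weight parameter. Indeed, $\alpha_{(1)}=\sum_ja_j$, and the weight parameter is a smooth function of $b_1/b_0$ and $b_2/b_0$.

### 2.3 Assumptions

**Assumption 1.** The process $\chi_t=(f_{m(t-1)+1}',\dots,f_{mt}',w_t',\varepsilon_t)'$ is strictly stationary with $\mathbb E\|\chi_t\|^5\le C$, and its strong mixing coefficients tend to zero uniformly in $T$. The first entry of $w_t$ is one, $\mathbb Ef_sf_s'=\mathbb I_K$, and $\mathbb E(\varepsilon_{t+h}\mid\chi_t,\chi_{t-1},\dots)=0$. For positive definite $\Sigma_z$ and $\Omega$,
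$$
\mathbb Ez_tz_t'\to\Sigma_z,\qquad\sum_{|l|<h}\mathbb E(z_tz_{t-l}'\varepsilon_{t+h}\varepsilon_{t+h-l})\to\Omega,\qquad T^{-1/2}\sum_{t=1}^Tz_t\varepsilon_{t+h}\overset{d}{\to}\mathcal N(0,\Omega).
$$

These are conditions one would impose with observed factors. The last is the analogue of Assumption 5(iii) in HL.

For nonempty $I\subset[N]$, let
$$
\lambda(I)=\lambda_K(\beta_{[I]}'\beta_{[I]}),\qquad\rho(I)=\frac{\lambda(I)}{1+p(|I|)/T}. \tag{5}
$$

**Assumption 2.** The loadings are nonrandom, $\max_i\|\beta_i\|\le C$, $\log N=o(T)$, and $\max_I\rho(I)\to\infty$.

HL assume a set $I_0$ with $\lambda(I_0)\gtrsim|I_0|\to\infty$. Then $\rho(I_0)\gtrsim\min(|I_0|,T/\log N)\to\infty$, so Assumption 2 holds. The choice $I=[N]$ gives the consistency condition for PCA. For a design outside both, take $N=T^3$ and let $T$ predictors load on one factor with loadings $T^{-1/3}$. Then $\max_I\rho(I)\gtrsim T^{1/3}/\log T$.

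**Assumption 3.** The errors are $e_s=\sum_{l\ge0}\Psi_l\xi_{s-l}$. The $\xi_{is}$ are mutually independent and independent of $\{\chi_t\}$, with mean zero, variance one and sub-Gaussian norm at most $C$. The absolute row and column sums of the $N\times N$ matrix $\Psi_l$ are at most $C\exp(-l/C)$. The covariance matrix $\Gamma$ of $\mathbf e_t=(e_{mt}',\dots,e_{mt-J}')'$ satisfies $\Gamma\succeq\mathbb I/C$ and $\max_i\sum_k|\Gamma_{ik}|^{\mathfrak q}\le C$ for some fixed $\mathfrak q\in(0,1)$.

Independent heteroskedastic errors, as in HL, correspond to a diagonal $\Psi_0$ and $\Psi_l=0$ for $l\ge1$. We write $\sigma_i^2=\mathbb Ee_{is}^2$ and $Q(I)=\sum_{i\in I}\beta_i\beta_i'/\sigma_i^2$.

**Assumption 4.** The coefficient $\delta$ lies in $\mathcal M$ and converges to a regular point $\delta_0$.

Let $D$ be an orthonormal basis of the tangent space of $\mathcal M$ at $\delta_0$, and put
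$$
G=D(D'\Sigma_zD)^{-1}D',\qquad\Phi_1=z_T'G\Omega Gz_T.
$$
The tangent space contains the intercept direction. Hence $\|D'z_T\|\ge1$ and $\Phi_1\ge1/C$.

### 2.4 Algorithm and Implementation

The procedure has one tuning parameter $\kappa$, which may diverge arbitrarily slowly:
$$
\kappa\to\infty,\qquad\kappa\log N=o(T),\qquad\kappa^2=o\big(\max_I\rho(I)\big). \tag{6}
$$
A nonrandom sequence of sets $I$ is *admissible* if $\rho(I)/\kappa^2\to\infty$. The first $n_0=\lceil n/\kappa\rceil$ dates form the training matrix $X=(x_1,\dots,x_{n_0})$. We put $\pi(k)=1+p(k)/n_0$.

The first algorithm selects predictors by their leverage, which measures what they add to the predictors already chosen. A pervasive factor therefore cannot crowd out a weak one.

**Algorithm 1 (Leverage selection).** Inputs: $v_1,\dots,v_N\in\mathbb R^k$. Write $M_I=\sum_{i\in I}v_iv_i'$ and $\ell_i(I)=v_i'(\mathbb I+M_I)^{-1}v_i$.

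S1. For each $\tau\in\{2^{-2},2^{-3},\dots,2^{-\lceil2\log_2N\rceil}\}$, start from $I=\emptyset$. While possible, add one $i\notin I$ with $\ell_i(I)>4\tau$ or delete one $i\in I$ with $\ell_i(I)<\tau$. Call the final set $I_\tau$.

S2. Return $I_\tau$ for the smallest $\tau$ such that $I_\tau\neq\emptyset$ and $\lambda_k(M_{I_\tau})\ge\kappa\pi(|I_\tau|)$. Report failure if there is no such $\tau$.

**Algorithm 2 (Leverage-selected factor-MIDAS).**

S1. *Number of factors.* Call $I$ a *$k$-certificate* if $\sigma_k^2(X_{[I]})\ge\kappa n_0\pi(|I|)$. Let $\hat K$ be the largest $k$ for which one exists. Let $U$ hold the leading $\hat K$ right singular vectors of $X_{[I]}$, for any $\hat K$-certificate $I$.

S2. *Error moments.* Put $\hat E=X\mathbb M_U$, with columns $\hat e_s$, and $\hat\sigma_i^2=\|\hat E_i\|^2/n_0$. Form the sample second-moment matrix of $(\hat e_s',\dots,\hat e_{s-J}')'$ over $J<s\le n_0$. Obtain $\hat\Gamma$ by setting to zero its entries below $\eta^{1/2}$ in absolute value, where $\eta=\kappa^{-1/2}+(\log N/n_0)^{1/2}$.

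S3. *Selection and weighting.* Run Algorithm 1 on $v_i=U'X_i/(\hat\sigma_i\sqrt{n_0})$ to get $\hat I$. Define $W$ by $W_i=M_{\hat I}^{-1}v_i/\hat\sigma_i$ for $i\in\hat I$ and $W_i=0$ otherwise. Put $\hat f_s=W'x_s$, and form $\hat z_t$ accordingly.

S4. *Forecast.* Let $\mathcal T=\{t\le T-h:mt-J>2n_0\}$ and $T_1=|\mathcal T|$. Let $\hat\delta$ minimize $\sum_{t\in\mathcal T}(y_{t+h}-\delta'\hat z_t)^2$ over the specification $\mathcal M$ with $\hat K$ factors. Put $\hat y_{T+h}=\hat\delta'\hat z_T$.

S5. *Variance.* Let $\hat\Sigma_z$ and $\hat\Omega$ be the sample analogues over $\mathcal T$ of the moments in Assumption 1, computed from $\hat z_t$ and the residuals. Compute $\hat G$ from $\hat\Sigma_z$ and the tangent space at $\hat\delta$. Let $\hat c$ stack $W\hat a_0,\dots,W\hat a_J$, and put
$$
\hat\Phi=T_1^{-1}\hat z_T'\hat G\hat\Omega\hat G\hat z_T+\hat c'\hat\Gamma\hat c. \tag{7}
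$$

If a step is undefined, the output is arbitrary. This event has vanishing probability.

As written, S1 searches over all subsets. The following search is faster. Start with $U_0$ empty. At stage $k$, take $[N]$ if it is a $k$-certificate. Otherwise, for each $i$ with $X_i$ outside the span of $U_{k-1}$, let $U^{(i)}$ be an orthonormal basis of the span of $(U_{k-1},X_i)$, and run Algorithm 1 on the rows of $XU^{(i)}/\sqrt{n_0}$. Take any set it returns. Let $U_k$ hold the leading $k$ right singular vectors of the corresponding submatrix of $X$. Stop at the first stage that yields no set, and keep the previous stage's output.

**Proposition 1.** *Let Assumptions 1–3 and (6) hold. Suppose that $[N]$ is admissible, or that some admissible $I$ has $\lambda(I)\ge|I|/C$. With probability tending to one, the faster search ends with a $K$-certificate, and S1–S3 take a number of operations polynomial in $N$ and $T$.*

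Our proofs use only that S1 delivers some $K$-certificate. Theorems 1 and 2 therefore hold for the faster search in the setting of HL and in the PCA setting.

## 3 Asymptotic Theory

### 3.1 Recovery of All Factors

Let $H=W'\beta$ and $\Lambda=W(H')^{-1}$, so that $H^{-1}\hat f_s=f_s+\Lambda'e_s$.

**Theorem 1.** *Under Assumptions 1–3 and (6), $P(\hat K=K)\to1$ and $HH'\overset{P}{\to}\mathbb I_K$. For every admissible $I$,*
$$
\Lambda'\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2)\Lambda\preceq(1+o_P(1))\,Q(I)^{-1}.
$$
*In particular, $T_1^{-1}\sum_{t\in\mathcal T}\sum_{j=0}^J\|H^{-1}\hat f_{mt-j}-f_{mt-j}\|^2=O_P(1/\lambda(I))$.*

With uncorrelated errors, $Q(I)^{-1}$ is the variance of the GLS factor estimate that uses the predictors in $I$ and their true loadings. The procedure matches it in every direction without knowing $I$. No condition on the target is involved, and $\hat I$ need not converge to any population set.

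### 3.2 Inference on the Prediction Target

Let $c$ stack $\Lambda a_0,\dots,\Lambda a_J$, and define
$$
\Phi=T^{-1}\Phi_1+c'\Gamma c,\qquad\Phi^*(I)=T^{-1}\Phi_1+\sum_{j=0}^Ja_j'Q(I)^{-1}a_j. \tag{8}
$$

**Theorem 2.** *Under Assumptions 1–4 and (6), $\hat\Phi/\Phi\overset{P}{\to}1$ and*
$$
\hat\Phi^{-1/2}(\hat y_{T+h}-\mu_T)\overset{d}{\to}\mathcal N(0,1).
$$
*For every admissible $I$, $\Phi\le C\Phi^*(I)$ with probability tending to one, so $\hat y_{T+h}-\mu_T=O_P(T^{-1/2}+\lambda(I)^{-1/2})$. If $\Gamma$ is diagonal, then $\Phi\le(1+o_P(1))\Phi^*(I)$.*

With $\mathcal M=\mathbb R^d$, every bounded sequence of coefficients has subsequences that satisfy Assumption 4. The interval $\hat y_{T+h}\pm x\hat\Phi^{1/2}$ then has limiting coverage $\Pi(x)$ along all such sequences. This includes factor coefficients that are zero or of order $T^{-1/2}$, where the MIDAS weights cannot be estimated consistently.

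**Remark 1 (Estimated weights).** For $K=1$ and $\mathcal M=\mathcal M_1$, the tangent space contains the derivatives of the lag profile with respect to $\theta$. The variance in HL omits these directions, and their Remark 1 assigns the effect of $\hat\theta-\theta$ to the remainder. That effect is of order $T^{-1/2}$, like the effect of estimating $\alpha$. In the benchmark below with Almon weights, $\Phi_1/\sigma^2$ is distributed as $1+\chi_3^2$, against $1+\chi_1^2$ for known weights. Theorem 3(i) shows that the larger variance is the relevant bound.

**Remark 2 (Bias).** Estimated factors bias the regression coefficients (Gonçalves and Perron, 2014; Koh, 2023), which is why HL require $\sqrt T/(qN)\to0$. In our expansion this bias is $O_P(\|\Lambda\|\|c\|)$. It may exceed $T^{-1/2}$, but it is always $o_P(\Phi^{1/2})$. The forecast interval thus needs no correction, however slowly $\lambda(I)$ grows. The same-frequency CLT of Giglio et al. (2023) likewise leaves the relative size of $qN$ and $T$ free.

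### 3.3 Efficiency and the Sharp Threshold

In the *Gaussian benchmark*, $w_t=1$, and the variables $f_s\sim\mathcal N(0,\mathbb I_K)$, $e_s\sim\mathcal N(0,\mathbb I_N)$ and $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ are all independent. Then $\Phi_1=\sigma^2\|D'z_T\|^2$.

Fix a regular $\delta_0$, and let $A=\sum_ja_ja_j'$ evaluated at $\delta_0$. Let $\mathcal D_T=\{\delta\in\mathcal M:\|\delta-\delta_0\|\le T^{-1/3}\}$ and $\Phi^*=\Phi^*([N])$. For $N_0\le N$, let $\mathcal B=\mathcal B(N_0,\lambda)$ be the set, assumed nonempty, of loading matrices with at most $N_0$ nonzero rows, $\max_i\|\beta_i\|\le1$ and $\beta'\beta\succeq\lambda\mathbb I_K$. A *forecast* $\tilde y$ is any measurable function of the data. It may use $K,N_0,\lambda,\sigma$ and $\delta_0$.

**Theorem 3.** *Consider the Gaussian benchmark.*

*(i) Let $\beta$ be known, with $\lambda_K(\beta'\beta)\to\infty$. For every forecast and every $x>0$,*
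$$
\limsup_{T\to\infty}\ \inf_{\delta\in\mathcal D_T}P\big(|\tilde y-\mu_T|\le x\sqrt{\Phi^*}\big)\le\Pi(x).
$$

*(ii) Let $A\ne0$, $\log N=o(T)$, $\lambda\to\infty$ and $\lambda=O(T)$. A forecast with $(\tilde y-\mu_T)/\sqrt{\Phi^*}\overset{d}{\to}\mathcal N(0,1)$ along every sequence in $\mathcal B\times\mathcal D_T$ exists if and only if*
$$
N_0\log(eN/N_0)=o(T\lambda).
$$
*In that case Algorithm 2 provides one, for $\kappa$ diverging slowly enough.*

For sparse loadings, the loss beyond this threshold has a closed form.

**Theorem 4.** *In the setting of Theorem 3(ii), let $N/N_0\to\infty$ and*
$$
\frac{2N_0\log(N/N_0)}{mT\lambda}\to\gamma\in(0,\infty].
$$

*(i) If $\gamma<1$, put*
$$
\bar\Phi=\frac{\Phi_1}{T}+\frac1\lambda\Big(\operatorname{tr}A+\frac{\gamma}{1-\gamma}\|A\|\Big). \tag{9}
$$
*For every forecast and every $x>0$,*
$$
\limsup_{T\to\infty}\ \inf_{\mathcal B\times\mathcal D_T}P\big(|\tilde y-\mu_T|\le x\bar\Phi^{1/2}\big)\le\Pi(x).
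$$
*There is a forecast for which the infimum converges to $\Pi(x)$ for every $x$.*

*(ii) If $\gamma\ge1$, then $\inf_{\mathcal B\times\mathcal D_T}P(|\tilde y-\mu_T|\le x\lambda^{-1/2})\to0$ for every forecast and every $x$.*

In the worst case, a fraction $\gamma$ of the strength in one factor direction sits in loadings too small to be located. The most damaging direction is the leading eigenvector of $A$. The oracle constant is thus lost as soon as $\gamma>0$, and the oracle rate is lost at $\gamma=1$. The ratio $\gamma$ depends on the high-frequency sample size $mT$.

### 3.4 Comparison with SsPCA-MIDAS

Table 1 sets the two limit theorems side by side.

**Table 1. Limit theorems for the forecast**

| | HL, Theorem 4 | Theorem 2 |
|---|---|---|
| Factors allowed with one target | $K=1$ | any fixed $K$ |
| Factor coefficients | bounded away from zero | may vanish if $\mathcal M=\mathbb R^d$ |
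| Lag weights in the variance | known | estimated |
| Strength | $\lambda\asymp N_0\gg\sqrt T$ | condition (1) |
| Gaps in singular values and screening scores | required | not required |
| Idiosyncratic errors | independent | dependent over $i$ and $s$ |
| Factor part of the variance | order $1/(qN)$, with $qN=o(N_0)$ | $O(1/\lambda)$; oracle constant if $\Gamma$ is diagonal |

The auxiliary assumptions are not nested. We impose stationarity, mixing, sub-Gaussian innovations, and independence between the errors and $\{\chi_t\}$. HL instead assume high-level norm bounds and a joint CLT that involves the weighted idiosyncratic errors.

## 4 Conclusion

A single target is enough for valid inference in a factor-MIDAS model with weak factors. The interval accounts for the estimated lag weights and needs no bias correction. In the Gaussian benchmark with $\lambda=O(T)$, it is uniformly oracle-efficient exactly when any procedure can be.

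Our results are asymptotic and concern new estimators, not SsPCA-MIDAS itself. The exact efficiency statements require uncorrelated errors. We give no polynomial-time implementation outside the two regimes of Proposition 1, or for the forecast in Theorem 4. These points, and the choice of $\kappa$ in short samples, remain open.

## Appendix A. Mathematical Proofs

Write $X=\beta F'+E$, with $F=(f_1,\dots,f_{n_0})'$. The event $\mathcal E$ is defined in Lemma 1. On it, $o(1)$ terms are nonrandom, and $T$ is taken large. Off it, we set $\Lambda=0$.

### A.1 Proof of Theorem 1

Work on $\mathcal E$. By Lemmas 1 and 2, $\hat K=K$, and $\hat R=F'U/\sqrt{n_0}$ satisfies $\hat R'\hat R\to\mathbb I$. Let $\hat S=\operatorname{diag}(\hat\sigma_i)$. The matrix with rows $v_i'$ is
$$
V=B+\Delta,\qquad B=\hat S^{-1}\beta\hat R,\qquad\Delta=\hat S^{-1}EU/\sqrt{n_0}.
$$
Lemma 1(ii) gives $\|\Delta_{[I]}\|^2\le C\pi(|I|)$ for all $I$ simultaneously. Write $Z_1\approx Z_2$ if $(1-o(1))Z_2\preceq Z_1\preceq(1+o(1))Z_2$.

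Let $I$ be admissible. Since $\pi(k)\le\kappa(1+p(k)/T)$,
$$
\frac{\lambda(I)}{\kappa\pi(|I|)}\ge\frac{\rho(I)}{\kappa^2}\to\infty. \tag{A1}
$$
Thus $\|\Delta_{[I]}\|=o(\sigma_K(B_{[I]}))$, so $M_I\approx B_{[I]}'B_{[I]}\approx\hat R'Q(I)\hat R$. Lemma 3 now applies with $\omega\to\infty$. It shows that $\hat I$ exists and that $M=M_{\hat I}$ satisfies
$$
\lambda_K(M)\ge\kappa\pi(|\hat I|),\qquad M\succeq(1-o(1))\hat R'Q(I)\hat R. \tag{A2}
$$

From here on, restrict $V,B,\Delta$ to the rows in $\hat I$. By (A2), $\|\Delta\|\le C\kappa^{-1/2}\sigma_K(V)$. Hence
$$
H\hat R=M^{-1}V'B=\mathbb I-M^{-1}V'\Delta=\mathbb I+o(1),
$$
and $HH'\to\mathbb I$.

Next, $W'\hat S^2W=M^{-1}$ gives $(\Lambda'\hat S^2\Lambda)^{-1}=H'MH$. Moreover,
$$
\hat R'H'MH\hat R=B'\mathbb P_VB=(V-\mathbb P_V\Delta)'(V-\mathbb P_V\Delta)\approx M.
$$
By (A2), $H'MH\succeq(1-o(1))Q(I)$. Inverting and using $\max_i|\hat\sigma_i/\sigma_i-1|\to0$ proves the matrix inequality. In particular $\|\Lambda\|^2\le C/\lambda(I)$, and the mean-square bound follows from Lemma 4.

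We record one more fact. A vector $g$ in the column space of $W$ has entries $v_i'u/\hat\sigma_i$ on $\hat I$, for some $u$, and is zero elsewhere. Lemma 2(iii) gives $\|v_i\|\le C$, so $\|g\|_\infty\le C\|u\|$. By (A2), $\|g\|^2\ge\kappa\|u\|^2/C$. Applied to each $\Lambda a_j$, this yields
$$
\|c\|_\infty\le C\kappa^{-1/2}\|c\|. \tag{A3}
$$
∎

### A.2 Proof of Theorem 2

Put $\varsigma=T^{-1/2}+\|c\|$. The eigenvalues of $\Gamma$ lie in $[1/C,C]$, and $1/C\le\Phi_1=O_P(1)$. Hence $\Phi/\varsigma^2$ and its reciprocal are $O_P(1)$. Also $T_1/T\to1$. By Theorem 1 and Lemmas 4 and 5,
$$
\hat y_{T+h}-\mu_T=z_T'G\mathcal S+c'\mathbf e_T^\circ+o_P(\Phi^{1/2}),\qquad\mathcal S=T_1^{-1}\sum_{t\in\mathcal T}z_t\varepsilon_{t+h}, \tag{A4}
$$
where $\mathbf e_T^\circ$ is the part of $\mathbf e_T$ driven by innovations after date $n_0$.

*Normality.* Condition on the $\sigma$-field $\mathcal G$ of Lemma 4. Then $c'\mathbf e_T^\circ$ is a linear form in independent innovations, with variance $(1+o(1))c'\Gamma c$. By Assumption 3 and (A3), each coefficient is at most $C\kappa^{-1/2}\|c\|$ in absolute value. Lyapunov's theorem gives, for each real $\omega$,
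$$
\mathbb E\big[\exp(\mathrm i\omega c'\mathbf e_T^\circ/\sqrt\Phi)\mid\mathcal G\big]=\exp\{-\omega^2c'\Gamma c/(2\Phi)\}+o_P(1).
$$
This is trivial when $c=0$. Put $\vartheta=Tc'\Gamma c$. The characteristic function of the standardized leading term in (A4) is therefore
$$
\mathbb E\exp\Big\{\frac{\mathrm i\omega z_T'G\sqrt T\mathcal S}{\sqrt{\Phi_1+\vartheta}}-\frac{\omega^2\vartheta}{2(\Phi_1+\vartheta)}\Big\}+o(1). \tag{A5}
$$

The scores $z_t\varepsilon_{t+h}$ are uncorrelated at lags of $h$ or more. Adding or deleting $o(T)$ of them thus changes $\sqrt T\mathcal S$ by $o_P(1)$. Delete those with $t>T-\sqrt T$. What remains converges in law to $\mathcal N(0,\Omega)$, and depends only on $\chi_t$ with $2n_0/m<t\le T-\sqrt T+h$.

The variable $\vartheta$ depends only on the independent array $\xi$ and on $\chi_t$ with $t\le\lceil n_0/m\rceil$. The vector $z_T$ depends on boundedly many final periods. The gaps between these three blocks diverge, so mixing makes $\vartheta$, $\sqrt T\mathcal S$ and $z_T$ asymptotically independent.

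Every subsequence has a further subsequence along which $(\vartheta,z_T)$ converges in law on $[0,\infty]\times\{z:\|D'z\|\ge1\}$. The integrand in (A5) is bounded and extends continuously to $\vartheta=\infty$. Integrating first over the Gaussian limit of the score gives $\exp(-\omega^2/2)$, for every value of $(\vartheta,z_T)$. Hence $\Phi^{-1/2}(\hat y_{T+h}-\mu_T)\overset{d}{\to}\mathcal N(0,1)$.

*Variance estimation.* Replacing $W$ by $\Lambda$ leaves (7) unchanged, by the invariance of $\mathcal M$. We may thus use the regressors $\tilde z_t$ and estimator $\tilde\delta$ of Lemma 5. Since $\tilde\delta\overset{P}{\to}\delta_0$, the tangent spaces converge, and $\hat G\overset{P}{\to}G$.

By (B1) and Lemma 5, the averages over $\mathcal T$ of $\|\tilde z_t-z_t\|^4$ and $|\hat\varepsilon_{t+h}-\varepsilon_{t+h}|^4$ are $o_P(1)$. Hölder's inequality and the law of large numbers then give $\hat\Omega\overset{P}{\to}\Omega$. Also $\tilde z_T-z_T=o_P(1)$. So the first term of (7) is $T^{-1}(\Phi_1+o_P(1))$.

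Finally, $\|\hat c-c\|\le\|\Lambda\|\|\tilde\delta-\delta\|=o_P(\varsigma)$, and $\|\hat\Gamma-\Gamma\|=o_P(1)$ by Lemma 2. The second term is therefore $c'\Gamma c+o_P(\varsigma^2)$, and $\hat\Phi/\Phi\overset{P}{\to}1$.

*Size of the variance.* The quantity $c'\Gamma c$ is at most $C$ times $\sum_ja_j'\Lambda'\operatorname{diag}(\sigma_i^2)\Lambda a_j$, and equals this sum when $\Gamma$ is diagonal. Theorem 1 gives both bounds. ∎

### A.3 Proof of Theorem 3

(i) Apply Lemma 6 with no random rows, $Q_0=\beta'\beta$, $\bar\lambda=0$ and $\psi=\psi_B$. Under its prior, $\delta-\delta_0=O_P(T^{-1/2})$, so $\Phi^*/V_\psi\overset{P}{\to}1$. The infimum over $\mathcal D_T$ is at most the prior average. Its upper limit is therefore at most $\Pi(x'\sqrt{1+1/R})$ for all $x'>x$ and $R>0$. Let $x'\downarrow x$ and $R\to\infty$.

(ii) Suppose $p(N_0)=o(T\lambda)$. The support $I_0$ of $\beta$ has $\rho(I_0)\ge\lambda/(1+p(N_0)/T)\to\infty$. One slowly diverging $\kappa$ therefore makes it admissible throughout $\mathcal B$. Theorem 2 gives $\Phi\le(1+o_P(1))\Phi^*$. Since $\Lambda'\beta=\mathbb I$, the Gauss–Markov inequality gives $\Phi\ge\Phi^*$. This proves sufficiency.

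Suppose the condition fails. Along a subsequence, either $N/N_0\to\infty$ and the ratio in Theorem 4 has a limit in $(0,\infty]$, or $N_0\ge c_0n\lambda$ for some $c_0\in(0,1)$. In both cases Lemma 7 gives a law for $\beta$ with $P(\beta\in\mathcal B)\to1$ and $\lim\lambda\psi_B>\operatorname{tr}A$.

Choose $\psi$ with $\lambda\psi$ a constant strictly between these two numbers. Then $\Phi^*\le V_\psi$ on $\mathcal B\times\mathcal D_T$ for large $T$. Because $\lambda=O(T)$ and $\Phi_1$ has a fixed law, the bound in Lemma 6 has upper limit below $\Pi(x)$ when $R$ is large. Normality along every sequence would make the prior-averaged probability of $|\tilde y-\mu_T|\le x\sqrt{\Phi^*}$ tend to $\Pi(x)$, a contradiction. ∎

### A.4 Proof of Theorem 4

*Lower bounds.* Use Lemmas 6 and 7(i). For (i), take $V_\psi=\bar\Phi$, and let $\gamma'\uparrow\gamma$ and $R\to\infty$. For (ii), take $\psi=1/\lambda$. Then $\lambda V_\psi\le1+C\Phi_1$, while $\lim_T\lambda\psi_B$ diverges as $\gamma'\uparrow1$.

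*Construction.* Fix $\gamma_1\in(\gamma,1)$. Choose an integer $L\ge2$ and $\epsilon>0$ with $(1+3\epsilon)\gamma L/(L-1)<\gamma_1$. Constants may depend on these choices. Put $\ell=\log(N/N_0)$.

Split $\{t:J/m<t\le T-h\}$ into $L$ consecutive blocks $\mathcal T_l$ of nearly equal size. For block $l$, let $X=\beta F'+E$ now collect all dates that enter neither $z_T$ nor any $z_t$ with $t\in\mathcal T_l$. There are $(1-1/L+o(1))n$ such dates. Over matrices of rank at most $K$, let $\hat\Xi$ minimize
$$
\|X-\Xi\|_F^2+2(1+3\epsilon)\ell\cdot\#\{i:\Xi_i\ne0\}.
$$
Let $W^{(l)}$ be an orthonormal basis of a $K$-dimensional space containing the columns of $\hat\Xi$. Compute a forecast by S4, with weights $W^{(l)}$ and periods $\mathcal T_l$. Let $\bar y$ be the average of the $L$ forecasts.

*Noise bound.* Let $\|Z\|_{(K)}^2=\sum_{k\le K}\sigma_k^2(Z)$. This norm is the supremum of $\langle Z,Z_1\rangle$ over $Z_1$ of rank at most $K$ and unit Frobenius norm, so it is 1-Lipschitz. By (F3) and $\binom Nk\le e^{p(k)}$, with probability tending to one,
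$$
\|E_{[I]}\|_{(K)}\le\sqrt K(\sqrt k+\sqrt n)+\sqrt{2p(k)+2k+2n}\qquad\text{for all }I,\text{ where }k=|I|.
$$
Now $p(k)=k\ell+k\log(eN_0/k)\le k\ell+N_0$, and $\ell\to\infty$. Hence
$$
\|E_{[I]}\|_{(K)}^2\le2(1+2\epsilon)\ell|I|+C(N_0+n). \tag{A6}
$$

*Accuracy of the weights.* Let $I_0$ be the support of $\beta$, and let $I_+$ index the nonzero rows of $\hat\Xi$ outside $I_0$. Setting those rows to zero raises the squared residual by at most $\|E_{[I_+]}\|_{(K)}^2$. Optimality gives $2(1+3\epsilon)\ell|I_+|\le\|E_{[I_+]}\|_{(K)}^2$. With (A6), this implies $\ell|I_+|\le C(N_0+n)$. Using (A6) again for $I_+$, and (F3) for the fixed set $I_0$,
$$
\|E_{[I_0\cup I_+]}\|^2=O_P(N_0+n)=o_P(n\lambda).
$$
Comparing $\hat\Xi$ with $\beta F'$ in the criterion gives
$$
\|\hat\Xi-\beta F'\|_F^2\le2\sqrt{2K}\,\|E_{[I_0\cup I_+]}\|\,\|\hat\Xi-\beta F'\|_F+2(1+3\epsilon)\ell N_0.
$$
Thus $\|\hat\Xi-\beta F'\|_F^2\le\{(1+3\epsilon)\gamma+o_P(1)\}n\lambda$.

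Put $\Delta_l=\beta'\mathbb M_{W^{(l)}}\beta$. Since $\sigma_K^2(F)\operatorname{tr}\Delta_l\le\|\hat\Xi-\beta F'\|_F^2$, we have $\operatorname{tr}\Delta_l\le\gamma_1\lambda$ with probability tending to one. Then $W^{(l)\prime}\beta$ is invertible, and the associated matrix $\Lambda^{(l)}$ satisfies
$$
\Lambda^{(l)\prime}\Lambda^{(l)}=(\beta'\beta-\Delta_l)^{-1}\preceq(\lambda\mathbb I-\Delta_l)^{-1}\preceq\frac1\lambda\Big(\mathbb I+\frac{\Delta_l}{(1-\gamma_1)\lambda}\Big).
$$
The associated vector $c^{(l)}$ therefore obeys
$$
\lambda\|c^{(l)}\|^2\le\operatorname{tr}A+\frac{\gamma_1}{1-\gamma_1}\|A\|+o(1). \tag{A7}
$$

*The averaged forecast.* The errors in block $l$ and in $\mathbf e_T$ are independent of $W^{(l)}$ and $\{\chi_t\}$. So (B1) holds, and Lemma 5 applies to each block. With $\bar{\mathcal S}$ and $\bar c$ the averages over blocks,
$$
\bar y-\mu_T=z_T'G\bar{\mathcal S}+\bar c'\mathbf e_T+o_P(\lambda^{-1/2}).
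$$
Condition on all factors and on $e_s$ for $s<n-J$. The two leading terms are then independent centered normals. Their variances are $T^{-1}\Phi_1(1+o_P(1))$ and $\|\bar c\|^2\le\max_l\|c^{(l)}\|^2$.

By (A7), the coverage probability has lower limit at least $\Pi(x)$ when $\gamma_1$ replaces $\gamma$ in (9). This holds along every parameter sequence, hence uniformly. A diagonal choice with $\gamma_1\downarrow\gamma$ slowly gives the claim for rational $x$, and monotonicity extends it to all $x$. ∎

### A.5 Proof of Proposition 1

Work on $\mathcal E$. A set returned at stage $k$ is a $k$-certificate, because $\sigma_k(X_{[I]})\ge\sigma_k(X_{[I]}U^{(i)})$. By Lemma 2, stage $K+1$ yields nothing. If $[N]$ is admissible, all earlier stages succeed.

In the other case, consider stage $k\le K$ and put $\bar F=F(F'F)^{-1/2}$. By Lemma 2(ii), the columns of $\bar F'U_{k-1}$ are asymptotically orthonormal. Take a unit vector $u\in\mathbb R^K$ orthogonal to them. Since $\lambda(I)\ge|I|/C$, some $i\in I$ has $|u'\beta_i|\ge1/C$. Lemma 1 gives $\bar F'X_i/\sqrt{n_0}=\beta_i+o(1)$, uniformly in $i$.

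Therefore $Y=(U_{k-1},X_i/\sqrt{n_0})$ satisfies $\|Y\|\le C$ and $\sigma_k(\bar F'Y)\ge1/C$. It follows that $\sigma_k(\bar F'U^{(i)})\ge1/C$, and
$$
\sigma_k(X_{[I]}U^{(i)})/\sqrt{n_0}\ge\lambda(I)^{1/2}/C-C\pi(|I|)^{1/2}.
$$
By (A1) and Lemma 3, Algorithm 1 returns a set for this $i$.

The search makes at most $(K+1)N$ calls to Algorithm 1. In each call $\tau^{-1}\le2N^2$ and $\sum_i\|v_i\|^2\le CN$, so Lemma 3 bounds the number of moves by a polynomial. The remaining operations are matrix products and decompositions. ∎

## Appendix B. Technical Lemmas and Their Proofs

We use four standard facts. For (F1) and (F3) see Vershynin (2018), and for (F2) see Rudelson and Vershynin (2013). In the first two, $\xi$ has independent centered entries with sub-Gaussian norm at most $C$.

- **(F1)** $P(|g'\xi|>x\|g\|)\le2\exp(-x^2/C)$ for nonrandom $g$.
- **(F2)** $P(|\xi'Z\xi-\mathbb E\xi'Z\xi|>x)\le2\exp\{-C^{-1}\min(x^2/\|Z\|_F^2,\,x/\|Z\|)\}$ for nonrandom $Z$.
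- **(F3)** A $k\times n$ standard Gaussian matrix has expected operator norm at most $\sqrt k+\sqrt n$. A function of it that is 1-Lipschitz in Frobenius norm exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$.
- **(F4)** Real variables bounded by one, and measurable with respect to two blocks of a process, have covariance at most four times the mixing coefficient of the gap.

By truncation, (F4) gives the weak law of large numbers for the uniformly integrable functions of $\{\chi_t\}$ used here. Lemmas 1, 2 and 4 assume Assumptions 1–3 and (6), so that $\log N=o(n_0)$.

**Lemma 1.** *There is an event $\mathcal E$, determined by $F$ and $E$, with $P(\mathcal E)\to1$, on which:*

*(i) $\|F'F/n_0-\mathbb I\|=o(1)$;*

*(ii) $\|E_{[I]}\|^2\le Cn_0\pi(|I|)$ for all nonempty $I$;*

*(iii) $\max_i\|\mathbb P_FE_i\|^2\le C\log N$;*

*(iv) every $\|E_i\|^2/n_0$, and every entry of the sample second-moment matrix of $(e_s',\dots,e_{s-J}')'$ over $J<s\le n_0$, is within $C(\log N/n_0)^{1/2}$ of its mean.*

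*Proof.* Part (i) is the law of large numbers. The linear map from $\xi$ to $e$ has norm at most $\sum_l\|\Psi_l\|\le C$, so (F1) also holds for linear forms in $e$.

For $|I|=k$, $\|E_{[I]}\|$ is at most twice the maximum of $u'E_{[I]}v$ over $1/4$-nets of the two unit spheres. These nets can be chosen with at most $9^{k+n_0}$ pairs, and there are at most $e^{p(k)}$ sets of size $k$. Since $p(k)\ge k$, for large $C$ the probability that (ii) fails is at most $\sum_k\exp(-n_0-k)\to0$.

For (iii), condition on $F$ and apply (F1) to the $NK$ coordinates of the projections. Each moment in (iv) is a quadratic form in $\xi$ with $\|Z\|\le C/n_0$ and $\|Z\|_F^2\le C/n_0$. Apply (F2) and a union bound. ∎

**Lemma 2.** *On $\mathcal E$, for large $T$:*

*(i) no $k$-certificate exists for $k>K$, and an admissible set is a $K$-certificate;*

*(ii) the leading $k$ right singular vectors $U$ of any $k$-certificate satisfy $\|\mathbb M_FU\|\le C\kappa^{-1/2}$;*

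*(iii) $\max_i\|X_i\|\le C\sqrt{n_0}$, $\max_i|\hat\sigma_i/\sigma_i-1|\to0$, and $\|\hat\Gamma-\Gamma\|\to0$.*

*Proof.* Weyl's inequality gives $\sigma_{K+1}(X_{[I]})\le\|E_{[I]}\|$ and $\sigma_K(X_{[I]})\ge\lambda(I)^{1/2}\sigma_K(F)-\|E_{[I]}\|$. With Lemma 1 and (A1), these prove (i).

For (ii), write $U=X_{[I]}'Z$ with $\|Z\|=1/\sigma_k(X_{[I]})$. Then $\mathbb M_FU=\mathbb M_FE_{[I]}'Z$, and Lemma 1(ii) applies.

The first bound in (iii) follows from Lemma 1(i) and (iv). Next,
$$
\hat E_i-E_i=\mathbb M_UF\beta_i-\mathbb P_UE_i.
$$
The spans of $U$ and $F$ have equal dimension, so $\|\mathbb M_UF\|\le\|\mathbb M_FU\|\|F\|$. Also $\|U'E_i\|\le\|\mathbb P_FE_i\|+\|\mathbb M_FU\|\|E_i\|$. Hence $\max_i\|\hat E_i-E_i\|\le C\eta\sqrt{n_0}$. By Cauchy–Schwarz and Lemma 1(iv), all residual second moments in S2 are within $C\eta$ of their population values. This covers $\hat\sigma_i$.

For large $T$, $C\eta\le\eta^{1/2}/2$. Entries with $|\Gamma_{ik}|<\eta^{1/2}/2$ are then set to zero, and all other entries have error at most $3\eta^{1/2}/2$. So
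$$
|\hat\Gamma_{ik}-\Gamma_{ik}|\le3\min(|\Gamma_{ik}|,\eta^{1/2})\le3|\Gamma_{ik}|^{\mathfrak q}\eta^{(1-\mathfrak q)/2}.
$$
The norm of a symmetric matrix is at most its largest absolute row sum, which here tends to zero. ∎

**Lemma 3.** *Let $N\ge4$ and $\kappa\ge1$. For each $\tau$, step S1 of Algorithm 1 makes at most $2k\tau^{-1}\log(1+\sum_i\|v_i\|^2)$ moves. If $\lambda_k(M_I)\ge\omega\kappa\pi(|I|)$ for some $I$ and some $\omega\ge32k$, then the algorithm returns a set $\hat I$, and*
$$
M_I\preceq(1+32k/\omega+4/N)(1+1/\kappa)M_{\hat I}.
$$

*Proof.* Consider the potential $\log\det(\mathbb I+M_{I'})-2\tau|I'|$ of the current set $I'$. An addition raises it by at least $\log(1+4\tau)-2\tau$, and a deletion by at least $\log(1-\tau)+2\tau$. Both exceed $\tau/2$ for $\tau\le1/4$. The potential starts at zero and never exceeds $k\log(1+\sum_i\|v_i\|^2)$. This bounds the number of moves.

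At termination, the leverages inside $I_\tau$ are at least $\tau$ and sum to at most $k$. For $i\notin I_\tau$, we have $v_iv_i'\preceq4\tau(\mathbb I+M_{I_\tau})$. Thus
$$
|I_\tau|\le k/\tau,\qquad\mathbb I+M_I\preceq(1+4\tau|I|)(\mathbb I+M_{I_\tau}).
$$

Take the smallest grid value $\tau\ge4k/(\omega|I|)$. Then $\tau|I|\le\max(8k/\omega,1/N)\le1/4$, so
$$
\lambda_k(M_{I_\tau})\ge\{\lambda_k(M_I)-1\}/2\ge\omega\kappa\pi(|I|)/4.
$$
Also $|I_\tau|\le\omega|I|/4$. On $[1,N]$, $p$ is increasing and $p(x)/x$ is decreasing, so $\pi(|I_\tau|)\le\omega\pi(|I|)/4$. This $\tau$ therefore passes the test in S2, and the selected value is no larger. The conclusion follows from the matrix inequality above and $\mathbb I\preceq M_{\hat I}/\kappa$. ∎

**Lemma 4.** *Let $\mathcal G$ be generated by $\{\chi_t\}$ and $\{\xi_s:s\le n_0\}$. For $\mathcal G$-measurable vectors $g$ and $\psi=(\psi_t)_{t\in\mathcal T}$,*
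$$
\sum_{t\in\mathcal T}\psi_tg'\mathbf e_t=O_P(\|g\|\|\psi\|),\qquad\sum_{t\in\mathcal T}(g'\mathbf e_t)^4=O_P(T\|g\|^4),\qquad g'\mathbf e_T=O_P(\|g\|). \tag{B1}
$$
*If $\mathbf e_t^\circ$ is the part of $\mathbf e_t$ driven by $\{\xi_s:s>n_0\}$, then $\|\mathbf e_T-\mathbf e_T^\circ\|=o_P(1)$ and $\|\operatorname{Cov}(\mathbf e_T^\circ)-\Gamma\|\to0$.*

*Proof.* All dates involved exceed $2n_0$. Hence
$$
\sum_{t\in\mathcal T\cup\{T\}}\mathbb E\|\mathbf e_t-\mathbf e_t^\circ\|^2\le CN\exp(-n_0/C)\to0.
$$
This gives the last two claims, since $\mathbf e_T^\circ$ and $\mathbf e_T-\mathbf e_T^\circ$ are independent. By Cauchy–Schwarz, it also lets us replace $\mathbf e_t$ by $\mathbf e_t^\circ$ in (B1).

The $\mathbf e_t^\circ$ are independent of $\mathcal G$, and each date occurs in at most $J+1$ of them. Given $\mathcal G$, the first sum is thus a linear form in $\xi$ whose coefficient vector has norm at most $C\|g\|\|\psi\|$. Each $g'\mathbf e_t^\circ$ is such a form with norm at most $C\|g\|$. Apply (F1) and Markov's inequality. ∎

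**Lemma 5.** *Let Assumptions 1 and 4 hold, and let $\mathcal T$ consist of $T_1\asymp T$ consecutive periods. Let $W$ be a random $N\times K$ matrix such that $H=W'\beta$ is invertible with probability tending to one and $\Lambda=W(H')^{-1}$ has norm $o_P(1)$. Suppose (B1) holds for a $\sigma$-field with respect to which $W$ and $\{\chi_t\}$ are measurable. Define $c$ as in (8), $\mathcal S$ as in (A4), and $\varsigma=T^{-1/2}+\|c\|$. Then the forecast in S4 satisfies*
$$
\hat y_{T+h}-\mu_T=z_T'G\mathcal S+c'\mathbf e_T+o_P(\varsigma).
$$
*The estimator $\tilde\delta$ obtained from $\hat\delta$ by replacing each $\hat a_j$ with $H'\hat a_j$ satisfies $\tilde\delta-\delta=O_P(\varsigma)$.*

*Proof.* By the invariance of $\mathcal M$, $\tilde\delta$ is a least squares estimator over $\mathcal M$ for the regressors
$$
\tilde z_t=z_t+u_t,\qquad u_t=(e_{mt}'\Lambda,\dots,e_{mt-J}'\Lambda,0')',
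$$
and $\hat y_{T+h}=\tilde\delta'\tilde z_T$. Since $\delta'u_t=c'\mathbf e_t$, the model reads $y_{t+h}=\delta'\tilde z_t+\varepsilon_{t+h}-c'\mathbf e_t$.

By (B1) and Cauchy–Schwarz, $\tilde\Sigma=T_1^{-1}\sum_{\mathcal T}\tilde z_t\tilde z_t'\overset{P}{\to}\Sigma_z$, and
$$
T_1^{-1}\sum_{t\in\mathcal T}\tilde z_t(\varepsilon_{t+h}-c'\mathbf e_t)=\mathcal S+O_P\big(\|\Lambda\|T^{-1/2}+\|c\|T^{-1/2}+\|\Lambda\|\|c\|\big)=\mathcal S+o_P(\varsigma).
$$
As $\mathcal S=O_P(T^{-1/2})$, the unrestricted least squares estimator is $\check\delta=\delta+\Sigma_z^{-1}\mathcal S+o_P(\varsigma)$.

The point $\tilde\delta$ is nearest to $\check\delta$ within $\mathcal M$ in the $\tilde\Sigma$ metric, and $\delta\in\mathcal M$. Hence $\tilde\delta-\delta=O_P(\varsigma)=o_P(1)$. Both points approach the regular point $\delta_0$, so
$$
(\mathbb I-DD')(\tilde\delta-\delta)=o_P(\varsigma).
$$
The first-order condition makes $\tilde\Sigma(\check\delta-\tilde\delta)$ orthogonal to the tangent space at $\tilde\delta$. By continuity of the tangent spaces,
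$$
D'\Sigma_z(\check\delta-\tilde\delta)=o_P(\varsigma).
$$
Together these give $\tilde\delta-\delta=G\mathcal S+o_P(\varsigma)$. Substitute into $\hat y_{T+h}-\mu_T=(\tilde\delta-\delta)'(z_T+u_T)+c'\mathbf e_T$, and use $u_T=o_P(1)$. ∎

For the next lemma, work in the Gaussian benchmark and draw $\beta$ independently of everything else. Some rows are fixed, with Gram matrix $Q_0$ and $\lambda_*=\lambda_K(Q_0)\to\infty$. The others are $\nu_i\iota'$, where $\iota$ is a fixed unit vector and the $\nu_i$ are independent. Assume that $\max_i|\nu_i|$ has a nonrandom bound tending to zero, and that $\sum_i\mathbb E\nu_i^2=O(\lambda_*)$.

Let $\mathcal P$ be generated by the predictors and factors dated before $n-J$, and put $\bar\nu_i=\mathbb E(\nu_i\mid\mathcal P)$. Let $\bar\lambda$ be nonrandom with $P(\sum_i\bar\nu_i^2\le\bar\lambda)\to1$. Define
$$
V_\psi=T^{-1}\Phi_1+\psi,\qquad\psi_B=\operatorname{tr}\{A(Q_0+\bar\lambda\iota\iota')^{-1}\}.
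$$

**Lemma 6.** *For each $R>0$ there is a prior on $\mathcal D_T$, with $\delta-\delta_0=O_P(T^{-1/2})$, such that for every forecast, every $x>0$ and every nonrandom sequence $\psi\ge0$,*
$$
P\big(|\tilde y-\mu_T|\le xV_\psi^{1/2}\big)\le\mathbb E\,\Pi\Big(x\sqrt{(1+1/R)V_\psi/V_{\psi_B}}\Big)+o(1).
$$

*Proof.* Take a $C^1$ parametrization of $\mathcal M$ that maps zero to $\delta_0$ with derivative $D$. Draw $u\sim\mathcal N(0,R\sigma^2\mathbb I)$. Let $\delta$ be the image of $u/\sqrt T$ if this is defined and lies in $\mathcal D_T$, and let $\delta=\delta_0$ otherwise. Then $\delta=\delta_0+Du/\sqrt T+o_P(T^{-1/2})$.

For $0\le j\le J$, write $f_{n-j}=g_j+\zeta_j$, with independent $g_j\sim\mathcal N(0,(1-R/\lambda_*)\mathbb I)$ and $\zeta_j\sim\mathcal N(0,R\mathbb I/\lambda_*)$. Let $z_t^g$ be $z_t$ with each $f_{n-j}$ replaced by $g_j$. We make two changes to the data. Each alters the joint law of the data, the factors, $u$ and $\zeta$ by $o(1)$ in total variation.

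*First change.* Replace the mean $\delta'z_t$ of each response by $(\delta_0+Du/\sqrt T)'z_t^g$. Only boundedly many $z_t^g$ differ from $z_t$, and they differ by $o_P(1)$. The squared changes in the means thus sum to $o_P(1)$. The response errors are Gaussian, so the total variation distance vanishes.

*Second change.* In the random rows, replace $x_{i,n-j}$ by
$$
\nu_i\iota'g_j+\bar\nu_i\iota'\zeta_j+e_{i,n-j},\qquad0\le j\le J.
$$
Condition on $\mathcal P,g,\zeta,u$, so that the rows are independent. Put $\phi=(\iota'f_{n-j})_j$, $\phi_0=(\iota'g_j)_j$ and $d_i=\nu_i-\bar\nu_i$. After subtracting $\bar\nu_i\phi$, row $i$ has the law of $d_i\phi+\mathcal N(0,\mathbb I)$ before the change and of $d_i\phi_0+\mathcal N(0,\mathbb I)$ after it. Call the two densities $q_\phi$ and $q_{\phi_0}$, and let $q_0$ be the standard normal density.

Conditionally, $d_i$ is centered and $|d_i|\le1$. Jensen's inequality gives $q_{\phi_0}\ge q_0\exp(-\|\phi_0\|^2/2)$. With $\tilde d_i$ an independent copy of $d_i$, we have $\int q_\phi q_{\phi_0}/q_0=\mathbb E\exp(d_i\tilde d_i\phi'\phi_0)$. Expanding the exponentials,
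$$
\int\frac{(q_\phi-q_{\phi_0})^2}{q_0}=\sum_{k\ge2}\frac{(\mathbb Ed_i^k)^2}{k!}\|\phi^{\otimes k}-\phi_0^{\otimes k}\|^2.
$$
Here $|\mathbb Ed_i^k|\le\operatorname{Var}(\nu_i\mid\mathcal P)$ and $\|\phi^{\otimes k}-\phi_0^{\otimes k}\|\le k\max(\|\phi\|,\|\phi_0\|)^{k-1}\|\phi-\phi_0\|$. The chi-square divergences of the rows therefore sum to at most
$$
O_P(1)\,\|\phi-\phi_0\|^2\sum_i\operatorname{Var}(\nu_i\mid\mathcal P)^2=O_P(1/\lambda_*)\,o_P(\lambda_*)=o_P(1).
$$
The conditional total variation distance between the product laws thus tends to zero in probability, and so does its expectation.

*The modified experiment.* Reveal $\mathcal P$, $g$ and $\beta$ in addition to the data. What remains is a linear Gaussian model for $u,\zeta_0,\dots,\zeta_J$, and these are independent and normal a posteriori. The posterior precision of $u$ is $\sigma^{-2}(1+1/R)\mathbb I+o_P(1)$. That of each $\zeta_j$ is
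$$
\frac{\lambda_*}{R}\mathbb I+Q_0+\sum_i\bar\nu_i^2\,\iota\iota'\preceq(1+1/R)(Q_0+\bar\lambda\iota\iota'),
$$
with probability tending to one. With the $a_j$ evaluated at $\delta_0$,
$$
\mu_T=\delta_0'z_T^g+T^{-1/2}u'D'z_T^g+\sum_ja_j'\zeta_j+o_P(T^{-1/2}).
$$
Up to its remainder, $\mu_T$ is therefore normal a posteriori, with variance at least $(1-o_P(1))V_{\psi_B}/(1+1/R)$. The remainder is $o_P(V_\psi^{1/2})$, because $V_\psi\ge\sigma^2/T$.

Computing $V_\psi$ and $V_{\psi_B}$ from the revealed $z_T^g$ changes them by factors $1+o_P(1)$. Among intervals of a given length, a normal law gives the most mass to the one centered at its mean. Taking expectations completes the proof. ∎

**Lemma 7.** *Let $\lambda\to\infty$ and $\log N=o(T)$. In each of the following cases there is a law for $\beta$, of the form used in Lemma 6, with $P(\beta\in\mathcal B)\to1$ and*
$$
\lambda\psi_B\to\operatorname{tr}A+\frac{\gamma'}{1-\gamma'}\|A\|.
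$$

*(i) $N/N_0\to\infty$, $2N_0\log(N/N_0)/(n\lambda)\to\gamma\in(0,\infty]$, and $0<\gamma'<\min(\gamma,1)$.*

*(ii) $N_0\ge c_0n\lambda$ for some $c_0\in(0,1)$, and $\gamma'=c_0/16$.*

*Proof.* Let $\iota$ be a leading eigenvector of $A$. Any $Q_0$ with $0\preceq Q_0\preceq\lambda\mathbb I$ is the Gram matrix of $K\lceil\lambda\rceil$ rows of norm at most one. In both cases $K\lceil\lambda\rceil=o(N_0)$.

Put $\hat n=\sum_{1\le s<n-J}(\iota'f_s)^2=n(1+o_P(1))$. Given the factors, the past of a random row has the sufficient statistic
$$
Z_i=\hat n^{-1/2}\sum_{1\le s<n-J}x_{is}\,\iota'f_s\sim\mathcal N(\nu_i\sqrt{\hat n},1).
$$

(i) Take $Q_0=\lambda(\mathbb I-\gamma'\iota\iota')$. Choose $\gamma''\in(\gamma',\gamma)$ and $c_1\in(\gamma''/\gamma,1)$. In each of the remaining $N'$ rows, let $\nu_i=\nu$ with probability $\varpi$ and $\nu_i=0$ otherwise, where
$$
\varpi=c_1N_0/N',\qquad\nu^2=\gamma''\lambda/(c_1N_0)\to0.
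$$
The number of nonzero $\nu_i$ is $c_1N_0(1+o_P(1))$, so $P(\beta\in\mathcal B)\to1$.

Given $\nu_i=\nu$, the posterior log odds of this event equal
$$
\log\frac{\varpi}{1-\varpi}+\frac{\hat n\nu^2}{2}+\sqrt{\hat n}\,\nu\,\mathcal N(0,1).
$$
They tend to $-\infty$ in probability, because $n\nu^2/\{2\log(1/\varpi)\}\to\gamma''/(c_1\gamma)<1$. Hence $\mathbb E\bar\nu_i^2=\mathbb E\bar\nu_i\nu_i=o(\varpi\nu^2)$. We may therefore take $\bar\lambda=o(\lambda)$.

(ii) Take $Q_0=\lambda(\mathbb I-2\gamma'\iota\iota')$. In $k=\lceil c_0n\lambda/2\rceil$ further rows, let $\nu_i=\pm\nu$ with equal probabilities, where $\nu^2=1/(4n)$. Set all other rows to zero. Since $k\nu^2\ge2\gamma'\lambda$, we have $\beta\in\mathcal B$ for large $T$. Here $\bar\nu_i=\nu\tanh(\nu\sqrt{\hat n}Z_i)$, so
$$
\sum_i\bar\nu_i^2\le\nu^4\hat n\sum_iZ_i^2=\big(5/16+o_P(1)\big)k\nu^2.
$$
We may therefore take $\bar\lambda=\gamma'\lambda$.

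In both cases $(Q_0+\bar\lambda\iota\iota')/\lambda\to\mathbb I-\gamma'\iota\iota'$, whose inverse is $\mathbb I+\gamma'\iota\iota'/(1-\gamma')$. ∎
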